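\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\he}{\hat{\mathbf e}}

\title{Revisit the Convergence of Full Normalization:\\ A Short Proof via a Weighted Norm and the Exact Range of Step Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Full Normalization, proposed by Lian and Liu, trains a network with running estimates of the statistics of the whole dataset. Its convergence analysis follows the estimation error through the network one layer at a time. We give a self-contained proof of about one page. In a suitable weighted norm all the layers together form a single contraction, and convergence follows by adding two one-step inequalities. For a learning rate of order $k^{-\gamma}$ and an approximation rate of order $k^{-a}$ with $\gamma>a>0$, we obtain the bound of Lian and Liu whenever $a+\gamma>1$, without their three side conditions. Their statement also admits exponents with $a+\gamma\le1$. There we show that it is false, and the same proof gives the sharp replacement.
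\end{abstract}

\section{Introduction}

Batch Normalization \cite{IS} standardizes the input of a layer with statistics taken from a mini-batch. Lian and Liu \cite{LL} proposed Full Normalization (FN), which aims at the statistics of the whole dataset, and they train it by Multilayer Compositional Stochastic Gradient Descent (MCSGD). The method has a learning rate $\gamma_k=O(k^{-\gamma})$ and an approximation rate $\alpha_k=O(k^{-a})$, where $\gamma>a>0$. Their main result \cite[Theorem~2]{LL} states that
\begin{equation}\label{eq:claim}
\frac{\sum_{k=0}^K\gamma_k\,\E\|\nabla f(w^{(k)})\|^2}{\sum_{k=0}^K\gamma_k}
\le\frac{H}{\sum_{k=0}^K\gamma_k},
\end{equation}
with $H$ independent of $K$, provided that
\begin{equation}\label{eq:side}
a<2\gamma-1,\qquad a<\tfrac12,\qquad \gamma_kL_g/\alpha_{k+1}\le\tfrac12 .
\end{equation}
Here $f$ is the training objective and $L_g$ controls the bias of the gradient oracle. A reader of this result meets two difficulties.

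\paragraph{The proof is long}
It first solves a scalar recursion by estimating products of step sizes. It then derives a decay rate for the error of each layer by induction over the layers, using six auxiliary terms and a slack $\varepsilon$ in the exponents. Only then does it turn to the objective.

\paragraph{The range of exponents is incorrect}
The last step of that proof treats $\sum_k k^{-2a+\varepsilon}$ as finite, although this series diverges for $a<1/2$. Reversing the condition to $a>1/2$ would exclude the choice $(\gamma,a)=(4/5,2/5)$ made in \cite[Corollary~3]{LL}.

\medskip
We therefore ask when \eqref{eq:claim} holds and how much work it requires. The answers are as follows.
\begin{enumerate}
\item The bound \eqref{eq:claim} holds whenever $a+\gamma>1$, at any depth and without \eqref{eq:side} (Theorem~\ref{thm:main}). This includes $(4/5,2/5)$ and the whole range $a>1/2$.
\item The proof needs one geometric series, one expanded square and the descent inequality. It has no induction over layers, solves no recursion, and never computes a decay rate for the estimation error.
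\item For $a+\gamma\le1$ the bound \eqref{eq:claim} is false, even under \eqref{eq:side} (Proposition~\ref{prop:lower}). So the statement cannot be proved exactly as printed. Theorem~\ref{thm:main} proves it for every pair $\gamma>a>0$ for which it is true, and gives the optimal bound for the other pairs.
\end{enumerate}

\section{Related work}

We begin with \emph{compositional optimization}. Wang, Fang and Liu \cite{WFL} analyzed running averages for two nested expectations, and Yang, Wang and Fang \cite{YWF} treated many levels, with one time scale for each. Rates independent of the depth were obtained for modified algorithms, for example in \cite{BGN,CSYa}. For normalization layers, averaging with diminishing weights was studied by Ma and Klabjan \cite{MK}.

The closest analyses concern \emph{stochastic approximation with several coupled sequences}. Shen and Chen \cite{SC} treat a chain in which each sequence depends on its predecessor. Huang, Wu, Ma and Ling \cite{HWML} allow dependence on all predecessors, as in MCSGD, and work with auxiliary sequences and sums over past iterates. Both obtain the nonconvex rate $K^{-1/2}$ with steps of order $K^{-1/2}$ tuned to the horizon, a different regime from \eqref{eq:claim}. Both keep one error per level, measured against a target that moves with the noisy estimates of earlier levels. Like \cite{LL}, we measure errors against the true statistics, which move only with the weights. A change of norm then leaves a single error to control.

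Our remaining tools come from the analysis of \emph{two coupled sequences}. Expanding the moving target to first order, and paying for its drift with a spare term of the descent inequality, is an idea of Chen, Sun and Yin \cite{CSYb}, also used in \cite{SC}. Weighting the error by the ratio of the two step sizes appears in \cite{Doan,ZDR}. Our norm is the classical diagonal scaling that makes a strictly triangular matrix small \cite[Lemma~5.6.10]{HJ}, and geometrically growing level weights occur in the merit function of \cite{BGN}. Our simplification is to apply this scaling to the map that computes the statistics, before any stochastic estimate is made.

Lastly, \emph{lower bounds} show that noise in a fast sequence can bias a slow one through a nonlinear coupling. See Han, Li and Zhang \cite[Proposition~3.1]{HLZ} and the later works \cite{SA,LBG}. Proposition~\ref{prop:lower} realizes this known mechanism within the assumptions of \cite{LL}. None of the cited results is assumed in our proofs.

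\section{Review the MCSGD algorithm}

A network has layers $F_n,\dots,F_1$, applied in that order, with weights $w=(w_1,\dots,w_n)$. Layer $i$ also receives a vector $y_i$, meant to be the dataset average of a statistic $e_i$ of its input. For normalization, $e_i(x)=(x,x^2)$. Given $w$, $y=(y_1,\dots,y_n)$ and a sample $\xi$, the forward pass is
\[
x_n=\xi,\qquad x_{i-1}=F_i(w_i;x_i;y_i)\quad(i=n,\dots,1).
\]
It produces the loss $x_0$ and the observed statistics $\he(w;\xi;y):=(e_1(x_1),\dots,e_n(x_n))$.

MCSGD starts from a fixed pair $(w^{(0)},y^{(0)})$. Iteration $k$ has three steps.
\begin{enumerate}
\item Draw a fresh sample $\xi_k$ and set $y^{(k+1)}=(1-\alpha_k)y^{(k)}+\alpha_k\he(w^{(k)};\xi_k;y^{(k)})$.
\item Query an oracle at $(w^{(k)},y^{(k+1)})$ for an approximate gradient $g^{(k)}$.
\item Set $w^{(k+1)}=w^{(k)}-\gamma_kg^{(k)}$.
\end{enumerate}
The layers may also draw separate samples in step 1, with no change to the proof. We write $\E_k$ for expectation conditional on everything before iteration $k$.

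\section{Proving convergence via a weighted norm}

\subsection{Formulation}

Let $h(w,y):=\E_\xi\,\he(w;\xi;y)$. The only structural property of the network that we use is that
\begin{equation}\label{eq:tri}
h_i(w,y)\text{ depends on $y$ only through }y_{i+1},\dots,y_n .
\end{equation}
The \emph{true statistics} $m(w)=(m_1(w),\dots,m_n(w))$ are defined, in the order $i=n,\dots,1$, by
\begin{equation}\label{eq:fix}
m(w)=h(w,m(w)).
\end{equation}
The FN objective $f(w)$ is the expected loss $\E_\xi x_0$ when $y=m(w)$. In the notation of \cite{LL}, $y^{(k)}$ is $\hat e^{(k)}$ and $m_i(w)$ is $\E_\xi\mathbf e_i(w;\xi)$.

\subsection{Theoretical analysis}

The hypotheses follow \cite[Assumption~1]{LL} item by item. All proofs are in the supplementary materials.

\begin{assumption}\label{ass}
There are positive constants $G,\sigma,L_g,L$ for which the following hold.
\begin{enumerate}
\item $\|g^{(k)}\|\le G$ for all $k$.
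\item $\E_\xi\|\he_i(w;\xi;y)-h_i(w,y)\|^2\le\sigma^2$ for all $i,w,y$.
\item $\|\E_kg^{(k)}-\nabla f(w^{(k)})\|^2\le L_g\,\E_k\|y^{(k+1)}-m(w^{(k)})\|^2$ for all $k$.
\item The maps $f,m,h$ and their first derivatives are $L$-Lipschitz.
\item $\inf f>-\infty$.
\item The rates are positive, with $\gamma_k=O(k^{-\gamma})$ and $\alpha_k=\Theta(k^{-a})$ for some $\gamma>a>0$.
\end{enumerate}
\end{assumption}

\begin{remark}[Comparison with the original hypotheses]\label{rem:hyp}
In \cite{LL}, item 3 has no expectation on the right. The expectation on its left can be read as conditional on $y^{(k+1)}$ or as averaging over it. Either reading implies ours after applying $\E_k$, with Jensen's inequality in the first case.

Item 4 is imposed there on all functions. If it is imposed only on the $F_i$ and $e_i$, it passes to $f,m,h$ with a larger $L$, because compositions and averages of Lipschitz maps with Lipschitz derivatives are again of this kind.

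Item 6 is written there with $\alpha_k=O(k^{-a})$, but the matching lower bound is used through the factor $1-C_1k^{-a}$ in \cite[Lemma~4]{LL}. Section~\ref{sec:lag} shows that an upper bound alone does not suffice. We do not need the rates to be monotone.
\end{remark}

Put $\lambda:=1+4L^2$, and give the space of statistics the inner product and norm
\[
\langle y,z\rangle_*:=\sum_{i=1}^n\lambda^i\langle y_i,z_i\rangle,\qquad
\|y\|_*^2:=\langle y,y\rangle_* .
\]
Then $\|y\|\le\|y\|_*\le\lambda^{n/2}\|y\|$. The next lemma accounts for all interaction between the layers.

\begin{lemma}[Contraction]\label{lem}
Under Assumption~\ref{ass}-4, $\|h(w,y)-m(w)\|_*\le\frac12\|y-m(w)\|_*$ for all $w$ and $y$.
\end{lemma}

The estimates therefore behave like a single running average following the target $m(w^{(k)})$.

\begin{theorem}[Convergence]\label{thm:main}
Under Assumption~\ref{ass} there is a constant $H$ such that, for every $K\ge0$,
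\begin{equation}\label{eq:main}
\sum_{k=0}^K\gamma_k\,\E\|\nabla f(w^{(k)})\|^2\le H\sum_{k=0}^K(k+1)^{-a-\gamma}.
\end{equation}
In particular, if $a+\gamma>1$, then \eqref{eq:claim} holds with a constant independent of $K$.
\end{theorem}

Specifying the learning rate gives an explicit rate of convergence.

\begin{corollary}\label{cor}
Suppose in addition that $\gamma_k=\Theta(k^{-\gamma})$ and $1-a<\gamma<1$. Then, for some $H$ independent of $K$,
\[
\frac{1}{K+2}\sum_{k=0}^K\E\|\nabla f(w^{(k)})\|^2\le\frac{H}{(K+2)^{1-\gamma}} .
\]
\end{corollary}

The pair $(\gamma,a)=(4/5,2/5)$ gives the rate $K^{-1/5}$ of \cite[Corollary~3]{LL}. The pair $(1/2+\delta,1/2)$ gives $K^{-1/2+\delta}$ for any $\delta\in(0,1/2)$. The constants depend on the depth, but the exponents do not.

\section{Examples}

Two small networks show that the condition $a+\gamma>1$ and the lower bound on $\alpha_k$ cannot be omitted.

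\subsection{Dependence on the exponents}

\begin{proposition}[Lower bound]\label{prop:lower}
There are a one-layer network and an initial point with the following property. Use the oracle $g^{(k)}=\partial_wF_1(w^{(k)};\xi_k;y^{(k+1)})$ of \cite[Remark~1]{LL}, and any nonincreasing rates $\gamma_k\in(0,\frac12]$ and $\alpha_k\in(0,1]$. Then items 1--5 of Assumption~\ref{ass} hold with $L_g=\frac14$, item 3 even with both expectations removed, and
\[
\E\|\nabla f(w^{(k)})\|^2\ge\alpha_k/96\qquad\text{for all }k.
\]
\end{proposition}

Take $\gamma_k=\frac12(k+1)^{-\gamma}$ and $\alpha_k=(k+1)^{-a}$. The left side of \eqref{eq:main} is then at least $\frac1{192}\sum_{k=0}^K(k+1)^{-a-\gamma}$. So \eqref{eq:main} is sharp up to the constant, and \eqref{eq:claim} fails whenever $a+\gamma\le1$. In that range $\gamma_kL_g/\alpha_{k+1}\le2^a/8<\frac12$. For instance, $(\gamma,a)=(2/3,1/4)$ satisfies all of \eqref{eq:side}, yet the numerator on the left of \eqref{eq:claim} grows like $K^{1/12}$.

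\subsection{Dependence on the lower bound for the approximation rate}\label{sec:lag}

Consider two layers with a single scalar weight $w$:
\[
F_2(w;x;y_2)=w,\qquad e_2=0,\qquad F_1(x;y_1)=\sin x,\qquad e_1(x)=16x .
\]
Then $f(w)=\sin w$ and $m(w)=(16w,0)$. Fix $\gamma\in(\frac12,1]$ and take
\[
\gamma_k=\tfrac18(k+1)^{-\gamma},\qquad \alpha_k=4\gamma_k,\qquad g^{(k)}=-1,\qquad w^{(0)}=0,\qquad y^{(0)}=(-4,0).
\]
The updates preserve the identity $16w^{(k)}-y_1^{(k)}=4$. Hence
\[
\|y^{(k+1)}-m(w^{(k)})\|=4(1-\alpha_k)\ge2\ge|g^{(k)}-f'(w^{(k)})|,
\]
and items 1--5 hold with $L_g=1$. Also $\gamma_kL_g/\alpha_{k+1}\le\frac12$, and $\alpha_k=O(k^{-a})$ for every $a<\gamma$. However, $w^{(k)}\to\infty$, and $\sum_{k\le K}\gamma_k\cos^2w^{(k)}$ differs from $\int_0^{w^{(K+1)}}\cos^2t\,dt$ by at most $\sum_k\gamma_k^2<\infty$. The sum is therefore unbounded, and \eqref{eq:claim} fails.

\section{Conclusion}

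The statistics of a layer depend only on the layers applied before it, so in a weighted norm the whole network acts on its statistics as a contraction. The analysis of MCSGD at any depth then reduces to two one-step inequalities. The resulting bound is sharp, and for $\gamma>a>0$ the guarantee of Lian and Liu holds exactly when $a+\gamma>1$.

\newpage
\appendix
\begin{center}{\bf\Large Supplementary Materials}\end{center}

\section{Proofs}

\paragraph{Proof of Lemma~\ref{lem}}
Let $d=y-m(w)$. By \eqref{eq:tri}, \eqref{eq:fix} and Assumption~\ref{ass}-4, $\|h_i(w,y)-m_i(w)\|^2\le L^2\sum_{j>i}\|d_j\|^2$. Therefore
\[
\|h(w,y)-m(w)\|_*^2\le L^2\sum_j\|d_j\|^2\sum_{i<j}\lambda^i
\le\frac{L^2}{\lambda-1}\sum_j\lambda^j\|d_j\|^2=\frac14\|d\|_*^2 ,
\]
as claimed. \qed

\paragraph{Proof of Theorem~\ref{thm:main}}
Fix $k$, omit the superscript $(k)$, and write $+$ for $(k+1)$. The letter $C$ denotes deterministic constants independent of $k$. By Assumption~\ref{ass}-6, $\alpha_k\to0$ and $\gamma_k/\alpha_k\to0$, so both sequences are bounded. Set
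\[
d=y-m(w),\qquad u=\he(w;\xi_k;y)-y,\qquad s=m(w^+)-m(w),\qquad \bar g=\E_kg .
\]
Then $y^+-m(w)=d+\alpha_ku$ and $d^+=d+\alpha_ku-s$.

\smallskip\noindent\emph{The estimation error.}
Since $\E_ku=(h(w,y)-m(w))-d$, Lemma~\ref{lem} and Assumption~\ref{ass}-2 give
\begin{equation}\label{eq:u}
2\langle d,\E_ku\rangle_*\le-\|d\|_*^2,\qquad \E_k\|u\|_*^2\le C(1+\|d\|_*^2).
\end{equation}
By Assumptions~\ref{ass}-1 and \ref{ass}-4, $\|s\|_*\le C\gamma_k$ and $\|s+\gamma_km'(w)g\|_*\le C\gamma_k^2$, where $m'$ is the Jacobian. Hence $\|\E_ks\|_*\le C\gamma_k(\|\bar g\|+\gamma_k)$. Expanding the square,
\begin{align}
\E_k\|d^+\|_*^2
&=\|d\|_*^2+2\alpha_k\langle d,\E_ku\rangle_*-2\langle d,\E_ks\rangle_*+\E_k\|\alpha_ku-s\|_*^2\notag\\
&\le(1-\alpha_k)\|d\|_*^2+C\gamma_k\big(\|d\|_*^2+\|\bar g\|^2+\gamma_k^2\big)+C\alpha_k^2\big(1+\|d\|_*^2\big).\label{eq:square}
\end{align}
As $\gamma_k+\alpha_k^2=o(\alpha_k)$, for all large $k$ we obtain
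\begin{equation}\label{eq:A}
\E_k\|d^+\|_*^2\le\Big(1-\frac{\alpha_k}{2}\Big)\|d\|_*^2+C\gamma_k\|\bar g\|^2+C\alpha_k^2 .
\end{equation}

\smallskip\noindent\emph{The objective.}
Assumption~\ref{ass}-3 and \eqref{eq:u} give $\|\bar g-\nabla f(w)\|^2\le L_g\E_k\|d+\alpha_ku\|^2\le C(\|d\|_*^2+\alpha_k^2)$. Since $\nabla f$ is Lipschitz and $2\langle p,q\rangle=\|p\|^2+\|q\|^2-\|p-q\|^2$,
\begin{align}
2\E_kf(w^+)&\le2f(w)-2\gamma_k\langle\nabla f(w),\bar g\rangle+LG^2\gamma_k^2\notag\\
&\le2f(w)-\gamma_k\|\nabla f(w)\|^2-\gamma_k\|\bar g\|^2+C\gamma_k\|d\|_*^2+C\gamma_k\alpha_k .\label{eq:B}
\end{align}

\smallskip\noindent\emph{Adding the two.}
Fix one $C$ valid in both \eqref{eq:A} and \eqref{eq:B}. For $k\ge1$ let $\rho_k=Mk^{a-\gamma}$, with $M$ so large that $\rho_k\alpha_k\ge2C\gamma_k$. Since $\rho_k$ decreases to $0$, there is $k_0$ such that \eqref{eq:A} and $C\rho_k\le1$ hold for all $k\ge k_0$. For these $k$, add $\rho_k$ times \eqref{eq:A} to \eqref{eq:B}. The term $-\frac12\rho_k\alpha_k\|d\|_*^2$ absorbs $C\gamma_k\|d\|_*^2$, and $-\gamma_k\|\bar g\|^2$ absorbs $C\rho_k\gamma_k\|\bar g\|^2$. With $V_k:=\E\big[2f(w^{(k)})+\rho_k\|d^{(k)}\|_*^2\big]$ and $\rho_{k+1}\le\rho_k$, this leaves
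\[
\gamma_k\,\E\|\nabla f(w^{(k)})\|^2\le V_k-V_{k+1}+C(\gamma_k\alpha_k+\rho_k\alpha_k^2)=V_k-V_{k+1}+O(k^{-a-\gamma}).
\]
Sum from $k_0$ to $K$. We have $V_{K+1}\ge2\inf f$, and $V_{k_0}$ is finite by Assumption~\ref{ass}-1 and \eqref{eq:square}, which holds for every $k$. The terms with $k<k_0$ contribute at most $L^2\sum_{k<k_0}\gamma_k$. The sum on the right of \eqref{eq:main} is at least $1$, so these constants can be absorbed into $H$. This proves \eqref{eq:main}. If $a+\gamma>1$, that sum is bounded, and division by $\sum_{k\le K}\gamma_k$ gives \eqref{eq:claim}. \qed

\paragraph{Proof of Corollary~\ref{cor}}
The right side of \eqref{eq:main} is bounded, and there is $c>0$ such that $\gamma_k\ge c(K+2)^{-\gamma}$ whenever $0\le k\le K$. \qed

\paragraph{Proof of Proposition~\ref{prop:lower}}
Let $\xi$ be uniform on $\{-1,1\}$ and $e_1(x)=x$, so that $h=m=0$ and $\sigma=1$. With $r=\sqrt{w^2+y^2}$, put
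\[
F_1(w;x;y)=\chi(w,y)\Big(w^2-\frac{wr}{2}\Big),
\]
where $\chi$ is smooth, has compact support, and equals $1$ near $R:=[0,1]\times[-1,1]$. The second factor is positively homogeneous of degree two and smooth away from the origin. So its gradient is continuous and its Hessian is bounded away from the origin, which makes the gradient Lipschitz. Thus $F_1$ and $\nabla F_1$ are bounded and Lipschitz, and items 1, 2, 4 and 5 hold.

On $R$ we have
\[
f'(w)=w,\qquad \partial_wF_1=2(w-q),\qquad q(w,y):=\frac14\Big(r+\frac{w^2}{r}\Big)\in\Big[\frac{|y|}{4},\,1\Big],
\]
with $q(0,0)=0$. Start at $w^{(0)}=y^{(0)}=1$. The updates
\[
y^{(k+1)}=(1-\alpha_k)y^{(k)}+\alpha_k\xi_k,\qquad
w^{(k+1)}=(1-2\gamma_k)w^{(k)}+2\gamma_k\,q(w^{(k)},y^{(k+1)})
\]
are convex combinations, so $w^{(k)}\in[0,1]$ and $y^{(k)}\in[-1,1]$ for all $k$. On $R$ we also have $0\le r-w\le\min\{r,|y|\}$, and hence
\begin{equation}\label{eq:bias}
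|\partial_wF_1-f'(w)|=\frac{(r-w)^2}{2r}\le\frac{|y|}{2},
\end{equation}
where the fraction is read as $0$ at the origin. This is item 3 with $L_g=\frac14$ and without expectations.

Next let $v_k=\E(y^{(k)})^2$, so that $v_0=1\ge\alpha_0/2$. If $v_k\ge\alpha_k/2$, then
\[
v_{k+1}=(1-\alpha_k)^2v_k+\alpha_k^2\ge\alpha_k/2\ge\alpha_{k+1}/2 .
\]
So $v_{k+1}\ge\alpha_k/2$ for all $k$. The variable $Y=y^{(k+1)}$ has the form $c+\sum_jc_j\xi_j$ with deterministic coefficients, and therefore $\E Y^4=3(\E Y^2)^2-2(c^4+\sum_jc_j^4)\le3v_{k+1}^2$. H\"older's inequality $(\E Y^2)^3\le(\E|Y|)^2\,\E Y^4$ now gives $\E|Y|\ge\sqrt{\alpha_k/6}$. Consequently
\[
\E w^{(k+1)}\ge(1-2\gamma_k)\,\E w^{(k)}+2\gamma_k\sqrt{\alpha_k/96}.
\]
Since $w^{(0)}=1$ and $\alpha_k$ is nonincreasing, induction yields $\E w^{(k)}\ge\sqrt{\alpha_k/96}$. Finally, $\E f'(w^{(k)})^2\ge(\E w^{(k)})^2\ge\alpha_k/96$. \qed

\begin{remark}[The other reading of the oracle condition]
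Inequality \eqref{eq:bias} verifies the condition of \cite{LL} under the first reading in Remark~\ref{rem:hyp}. The second reading requires $|\E_kg^{(k)}-f'(w^{(k)})|\le\frac12|y^{(k+1)}|$ for each outcome of $\xi_k$. To meet it, evaluate the oracle at $t_k=\max\{|y^{(k+1)}|-2\alpha_k,0\}$ in place of $y^{(k+1)}$. Given the past, the two possible values of $y^{(k+1)}$ differ by $2\alpha_k$. So $t_k$ is at most the absolute value of either, and the requirement follows from \eqref{eq:bias}. After dividing both rates by $96$, we have $\E t_k\ge\sqrt{\alpha_k/6}-2\alpha_k\ge\frac12\sqrt{\alpha_k/6}$, and the same proof gives the lower bound $\alpha_k/384$. Thus \eqref{eq:claim} fails for $a+\gamma\le1$ under both readings.
\end{remark}

\end{document}
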